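\documentclass[a4paper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite,url}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\newcommand\code{{\cal C}}
\newcommand\Ac{{\cal A}}
\newcommand\Bc{{\cal B}}
\newcommand\Dc{{\cal D}}
\newcommand\Gc{{\cal G}}
\newcommand\Lc{{\cal L}}
\newcommand\Sc{{\cal S}}
\newcommand\Tc{{\cal T}}
\newcommand\Uc{{\cal U}}
\newcommand\Yc{{\cal Y}}
\newcommand\cb{{\boldsymbol c}}
\newcommand\ub{{\boldsymbol u}}

\begin{document}

\title{A Sphere-Packing Bound on Decoder Ties for Exponentially Reliable Codes over Positive Binary-Input Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how rare decoder ties can be for a good block code. The channel is any binary-input discrete memoryless channel with positive transition probabilities, and the codewords are equiprobable. It is proved that every sufficiently long code of rate at least $R>0$ with exponentially small error probability has a tie probability of at least $n^{-O(1)}e^{-nE_{\rm sp}(R)}$, where $n$ is the blocklength and $E_{\rm sp}$ is the sphere-packing exponent. Hence, between the critical rate and capacity, exact ties cause at least an inverse polynomial fraction of the errors of every optimal code. For the binary symmetric channel, the largest codes with no ties and with a prescribed error probability in $(0,1)$ are shown to carry $\Theta(n/\log n)$ bits, and the leading constant is determined. Finally, examples show that ties can be avoided completely, at a positive rate and with a positive error exponent, if the channel has a third input letter or the prior takes two values.
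\end{abstract}

\section{Introduction}

Let a block code $\code_n$, consisting of $M$ distinct words of length $n$, be used over a discrete memoryless channel (DMC) with maximum a posteriori (MAP) decoding. A \emph{decoder tie} occurs when the largest posterior probability is shared by two or more codewords. We write $a_n$ for the error probability and $b_n$ for the probability that some codeword has a strictly larger posterior than the transmitted one. We write $\delta_n$ for the probability that the transmitted codeword takes part in a decoder tie. Chang, Chen and Alajaji proved the following result for the binary symmetric channel (BSC), after the case of a uniform prior had been treated in \cite{CCAH22}.

\begin{theorem}[\cite{CCA23}]\label{thm:old}
For the BSC with crossover probability $0<p<\frac12$, every code and every prior satisfy
\begin{equation}\label{eq:old}
\delta_n\le 2\,\frac{1-p}{p}\,n\,b_n .
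\end{equation}
\end{theorem}

At an output where $j\ge2$ codewords are tied, the decoder must reject $j-1$ of them. Therefore, on any DMC,
\begin{equation}\label{eq:gap}
\tfrac12\delta_n\le a_n-b_n\le\delta_n ,
\end{equation}
and \eqref{eq:old} shows that $a_n$ and $b_n$ have the same exponent on the BSC. The quantity $b_n$ is the limiting form \cite{CCAH20} of the generalized Poor--Verd\'u bound \cite{PV95,CA12}. That bound is exact when the MAP estimate is almost surely unique, a fact used in \cite{CA12} to give an information-spectrum formula for the reliability function of the finite-input Gaussian channel.

Theorem~\ref{thm:old} limits how frequent ties can be. In this paper, we ask how rare they can be. In particular, can a good code for a discrete channel be designed to have no ties, so that the generalized Poor--Verd\'u bound is exact? The effect of ties on random code ensembles was studied in \cite{HKE13,Honda17}, but ensemble averages do not restrict a specially designed code. Codes without ties do exist: on the BSC, perfect codes and their direct products are examples, and the description of all such binary codes was posed as a problem in \cite{NSU23}. Asymmetric channels appear to leave much more freedom. If the transition probabilities satisfy no multiplicative relation, two equiprobable codewords can tie only when they have exactly the same joint type with the output.

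We prove that, for equiprobable codewords on a binary-input DMC with positive transition probabilities, every code with a positive rate and a positive error exponent satisfies the sphere-packing bound \cite{SGB67} \emph{with $\delta_n$ in place of $a_n$}, up to a polynomial factor. For optimal codes above the critical rate, this gives a polynomial inequality in the direction opposite to \eqref{eq:old}. For the BSC, we also find how many bits a code without ties can carry when no exponential decay of the error probability is required. Lastly, we show that the main theorem fails for some channels with three inputs and for some non-uniform priors.

The proofs in \cite{CCAH22,CCA23} turn a tie into a strict error by changing one output symbol. We also change output symbols, but we have to create an exact equality between the two largest likelihoods. Equal likelihoods are easy to find by the pigeonhole principle. The difficulty is that a third codeword may be more likely than both members of the pair. We show that a long list of well-separated words always contains an equally likely pair with no other listed word lying approximately between them. Changing $O(\log n)$ output symbols then lifts this pair above all other codewords. The tilted channels and the change of measure that we use are classical \cite{SGB67,Gallager68}.

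Section~\ref{sec:main} states the results and outlines the main proof, which is carried out in Section~\ref{sec:proof}. Section~\ref{sec:con} lists open questions. The two complementary theorems are proved in Appendices~\ref{app:bsc} and~\ref{app:avoid}.

We write $[n]\triangleq\{1,\ldots,n\}$ and use $d(\cdot,\cdot)$ for the Hamming distance. The $k$th symbol of a binary word $\cb$ is $c_k$, and its weight is $|\cb|$. Rates and the binary entropy function $h$ are in nats.

\section{Main Results}\label{sec:main}

A \emph{positive binary-input channel} is a DMC $W$ with input alphabet $\{0,1\}$ and finite output alphabet $\Yc$, such that $W(y|x)>0$ for all $x,y$ and $W(\cdot|0)\neq W(\cdot|1)$. Unless stated otherwise, the codewords are equiprobable, so MAP decoding is maximum-likelihood decoding. Gallager's function and the sphere-packing exponent are
\begin{align}
E_0(\rho)&\triangleq-\ln\min_{P_X}\sum_{y\in\Yc}\Big(\sum_xP_X(x)W(y|x)^{\frac1{1+\rho}}\Big)^{1+\rho},\label{eq:E0}\\
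E_{\rm sp}(R)&\triangleq\sup_{\rho\ge0}\big[E_0(\rho)-\rho R\big].
\end{align}

\begin{theorem}\label{thm:main}
Let $W$ be a positive binary-input channel, and let $R>0$ and $\kappa>0$. There are constants $A$ and $n_0$, depending only on $W$, $R$ and $\kappa$, such that every code of length $n\ge n_0$ with $M\ge e^{nR}$ equiprobable codewords and $a_n\le e^{-n\kappa}$ satisfies
\begin{equation}\label{eq:main}
\delta_n\ge n^{-A}e^{-nE_{\rm sp}(R)} .
\end{equation}
Every such code has decoder ties, and hence $b_n<a_n$.
\end{theorem}

The exponent in \eqref{eq:main} does not depend on $\kappa$, which may be arbitrarily small. This exponent is exact at high rates. Let $C$ be the capacity and $R_{\rm cr}$ the critical rate. For $R_{\rm cr}<R<C$, the random coding bound gives a code of size $\lceil e^{nR}\rceil$ with $a_n\le e^{-nE_{\rm sp}(R)}$, and $E_{\rm sp}(R)>0$ \cite[Secs.~5.6 and~5.8]{Gallager68}. Theorem~\ref{thm:main} and \eqref{eq:gap} thus yield the following.

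\begin{Corollary}\label{cor}
Let $W$ be a positive binary-input channel and let $R_{\rm cr}<R<C$. There is a constant $A$ such that, for all large $n$, every code that minimizes $a_n$ among codes with $\lceil e^{nR}\rceil$ equiprobable codewords satisfies
\begin{equation}
n^{-A}a_n\le\delta_n\le2a_n .
\end{equation}
\end{Corollary}

Some reliability assumption is needed in Theorem~\ref{thm:main}, since the code $\{0,1\}^n$ has no ties on the BSC. For this channel, the next theorem shows that a much weaker assumption already forces $\delta_n>0$.

\begin{theorem}\label{thm:bsc}
Consider the BSC with $0<p<\frac12$ and equiprobable codewords, and put $\beta\triangleq-\ln\big(2\sqrt{p(1-p)}\big)$.
\begin{enumerate}
\item[$i)$] For each $R>0$ there is a $\theta>0$ such that every code with $M\ge e^{nR}$ and $\delta_n=0$ has $1-a_n\le e^{-n\theta}$.
\item[$ii)$] For fixed $\lambda\in(0,1)$, the largest size $M^*(n,\lambda)$ of a code with $\delta_n=0$ and $a_n\le\lambda$ satisfies
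\begin{equation}\label{eq:size}
\log_2M^*(n,\lambda)=(1+o(1))\,\frac{\beta n}{\ln n}.
\end{equation}
\end{enumerate}
\end{theorem}

The right-hand side of \eqref{eq:size} is attained by repeating each information bit. To first order, then, no code without ties improves on repetition over the BSC.

The last theorem shows that Theorem~\ref{thm:main} extends neither to all positive DMCs nor to all priors. For $0<p\le0.08$, define
\begin{equation}\label{eq:rp}
q\triangleq\frac{1-p}p,\qquad r_p\triangleq\frac{\ln(2(1-p))}{\ln q},\qquad R_p\triangleq\ln2-h(2r_p).
\end{equation}
In this range $16p(1-p)^3<1$, which is equivalent to $r_p<\frac14$. Thus $R_p>0$. Moreover, $R_p\to\ln2$ as $p\to0$.

\begin{theorem}\label{thm:avoid}
Let $0<p\le0.08$ and $0<R<R_p$.
\begin{enumerate}
\item[$i)$] Let $W_p$ be the BSC with one additional input letter $*$, whose output is uniform on $\{0,1\}$. For all large $n$, there is a code for $W_p$ with at least $e^{nR}$ equiprobable codewords, $\delta_n=0$ and maximal error probability $e^{-\Omega(n)}$. The same holds for Lebesgue-almost every channel in a neighborhood of $W_p$ that depends on $R$.
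\item[$ii)$] Suppose also that $R>-\ln(1-p)$. For all large $n$, there is a prior on $\{0,1\}^n$ that takes two values, gives probability $1-e^{-\Omega(n)}$ to a set of $\lceil e^{nR}\rceil$ equiprobable words, and has $\delta_n=0$ and $a_n=e^{-\Omega(n)}$ on the BSC.
\end{enumerate}
\end{theorem}

\begin{Remark}
The letter $*$ is a mixture of the other two inputs, so it does not change the capacity. Yet, by Theorems~\ref{thm:bsc} and~\ref{thm:avoid}, it raises the largest rate of reliable communication without ties from zero to at least $R_p$, which is nearly the capacity for small $p$.
\end{Remark}

\textit{List of Main Symbols}: Table~\ref{tab} collects the notation used to prove Theorem~\ref{thm:main}.

\begin{table}[h]
\centering
\caption{Symbols used in the proof of Theorem~\ref{thm:main}}\label{tab}
{\small
\begin{tabular}{|c|l|c|}
\hline
{\bf Symbol}&{\bf Description}&{\bf Defined in}\\\hline\hline
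$V_\rho$&A tilted channel with the same decoding rule as $W$&\eqref{eq:V}\\\hline
$P_\rho$, $\pi_\rho$&The output and posterior distributions when $\code_n$ is used over $V_\rho$&\eqref{eq:post}\\\hline
$z(x)$&An output letter least favorable to the input $x$&\eqref{eq:z}\\\hline
$\bar\rho$, $v$&The largest tilt used, and the smallest entry of the tilted channels&\eqref{eq:v}\\\hline
$\sigma$, $J$, $\epsilon$&Constants describing the separation of codewords&\eqref{eq:sigma}\\\hline
$\Sc(\cb,\cb';\ub)$&The positions where $\cb$ and $\cb'$ agree and $\ub$ differs from them&\eqref{eq:S}\\\hline
$N_n$, $\omega_n$, $\tau_n$&Thresholds for list size, output probability and posterior probability&\eqref{eq:N}, \eqref{eq:tau}\\\hline
$\Lc_\rho(y^n)$&The list of codewords with posterior probability at least $\tau_n$&\eqref{eq:L}\\\hline
\end{tabular}}
\end{table}

\textit{Overview of the Proof}: Section~\ref{sec:A} embeds $W$ in a continuous family of channels $V_\rho$ that all have the same ties. It then suffices to show that ties have inverse polynomial probability on one member of the family. Section~\ref{sec:B} proves that a long list of well-separated words contains an equally likely pair that no other listed word blocks. Section~\ref{sec:C} chooses $\rho$ so that such lists occur with inverse polynomial probability. Section~\ref{sec:D} shows that, outside a negligible set of outputs, many symbols can be changed in favor of this pair. Section~\ref{sec:E} makes $O(\log n)$ of these changes and counts the resulting ties.

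\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Fix $W$, $R$, $\kappa$ and a code as in the theorem. All constants, and the meaning of ``large $n$,'' depend only on $W$, $R$ and $\kappa$.

\subsection{A Family of Channels with the Same Decoder Ties}\label{sec:A}

Let $\rho>0$. The sum in \eqref{eq:E0} is a strictly convex function of $P_X(1)\in[0,1]$ and equals $1$ at both endpoints. Its minimizer is therefore unique, interior and continuous in $\rho$. For this minimizer, put $\alpha_\rho(y)\triangleq\sum_xP_X(x)W(y|x)^{1/(1+\rho)}$ and
\begin{equation}\label{eq:V}
V_\rho(y|x)\triangleq e^{E_0(\rho)}W(y|x)^{\frac1{1+\rho}}\alpha_\rho(y)^\rho,\qquad
Q_\rho(y)\triangleq e^{E_0(\rho)}\alpha_\rho(y)^{1+\rho}.
\end{equation}
By \eqref{eq:E0}, $Q_\rho$ is a probability distribution. Since the derivative vanishes at the minimizer, the two row sums of $V_\rho$ are equal. Their $P_X$-average is $1$, so $V_\rho$ is a channel. As $\alpha_\rho$ is bounded away from zero, setting $V_0\triangleq W$ makes $V_\rho$ continuous on $[0,\infty)$. Define
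\begin{equation}\label{eq:post}
P_\rho(y^n)\triangleq\frac1M\sum_{\cb\in\code_n}V_\rho^n(y^n|\cb),\qquad
\pi_\rho(\cb|y^n)\triangleq\frac{V^n_\rho(y^n|\cb)}{MP_\rho(y^n)}.
\end{equation}
For fixed $y^n$, the posterior $\pi_\rho(\cb|y^n)$ is proportional to $W^n(y^n|\cb)^{1/(1+\rho)}$. Hence all the channels $V_\rho$ rank the codewords in the same way and have the same ties.

Next, fix
\begin{equation}\label{eq:z}
z(x)\in\arg\min_{y\in\Yc}\frac{W(y|x)}{W(y|1-x)},\qquad
\Delta\triangleq\max_{y}\ln\frac{W(y|1)}{W(y|0)}-\min_{y}\ln\frac{W(y|1)}{W(y|0)},
\end{equation}
and let
\begin{equation}\label{eq:v}
\bar\rho\triangleq\frac{2\Delta}R,\qquad v\triangleq\min_{0\le\rho\le\bar\rho}\ \min_{x,y}V_\rho(y|x)\in(0,1).
\end{equation}
The log-likelihood ratio of $W$ takes both signs, so its magnitude is at most $\Delta$. Under $V_{\bar\rho}$, any two posteriors therefore differ by a factor of at most $e^{nR/2}$, which gives
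\begin{equation}\label{eq:flat}
\pi_{\bar\rho}(\cb|y^n)\le e^{-nR/2}\quad\text{for all }\cb\text{ and }y^n.
\end{equation}
Also, if $\rho\le\bar\rho$ and $d(y^n,w^n)\le t$, then
\begin{equation}\label{eq:lip}
P_\rho(w^n)\ge v^tP_\rho(y^n),\qquad\pi_\rho(\cb|w^n)\ge v^{2t}\pi_\rho(\cb|y^n).
\end{equation}

\begin{Proposition}\label{prop:change}
Let $\rho>0$ and $\tau>0$. Let $\Tc$ be a set of outputs $y^n$, each of which induces a decoder tie and satisfies $\max_\cb\pi_\rho(\cb|y^n)\ge\tau$. Then the tie probability on $W$ satisfies
\begin{equation}
\delta_n\ge\big(\tau P_\rho(\Tc)\big)^{1+\rho}e^{-n[E_0(\rho)-\rho R]}.
\end{equation}
\end{Proposition}

\begin{IEEEproof}
From \eqref{eq:V}, $W(y|x)=e^{-E_0(\rho)}V_\rho(y|x)^{1+\rho}Q_\rho(y)^{-\rho}$. Together with \eqref{eq:post}, this gives
\[
\delta_n\ge\sum_{y^n\in\Tc}\frac1M\max_\cb W^n(y^n|\cb)
\ge e^{-nE_0(\rho)}M^\rho\,\tau^{1+\rho}\sum_{y^n\in\Tc}\frac{P_\rho(y^n)^{1+\rho}}{Q_\rho^n(y^n)^\rho}.
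\]
By H\"older's inequality and $Q_\rho^n(\Tc)\le1$, the last sum is at least $P_\rho(\Tc)^{1+\rho}$. Finally, $M\ge e^{nR}$.
\end{IEEEproof}

\subsection{Existence of an Unblocked Pair}\label{sec:B}

Set
\begin{equation}\label{eq:sigma}
\sigma\triangleq\min\Big\{\frac12,\frac\kappa{2\ln(1/v)}\Big\},\qquad J\triangleq\Big\lceil\frac4\sigma\Big\rceil+1,\qquad\epsilon\triangleq\frac1{2J^2},
\end{equation}
and note that $7\epsilon\le\sigma$.

\begin{Definition}
For binary words $\cb$, $\cb'$ and $\ub$, let
\begin{equation}\label{eq:S}
\Sc(\cb,\cb';\ub)\triangleq\{k\in[n]:c_k=c'_k\neq u_k\}.
\end{equation}
A word $\ub\notin\{\cb,\cb'\}$ \emph{blocks} the pair $\{\cb,\cb'\}$ if $|\Sc(\cb,\cb';\ub)|\le\epsilon n$.
\end{Definition}

A blocking word lies approximately between $\cb$ and $\cb'$, because
\begin{equation}\label{eq:between}
d(\cb,\ub)+d(\ub,\cb')=d(\cb,\cb')+2|\Sc(\cb,\cb';\ub)|.
\end{equation}

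\begin{Example}
Use the code $\{000000,111000,000111,111111\}$ over the BSC. The two words of weight three are equally likely whenever the two halves of the output have the same weight. This never produces a decoder tie, because $000000$ or $111111$ is then strictly more likely. Both of these words block the pair.\hfill$\Box$
\end{Example}

The next proposition shows that a large set of well-separated words cannot block all of its equally likely pairs.

\begin{Proposition}\label{prop:pair}
Let $\Ac\subseteq\{0,1\}^n$ have minimum distance at least $\sigma n$, and let it be partitioned into at most $K$ classes. If
\begin{equation}\label{eq:large}
|\Ac|>(3JK)^{4^{J^2}},
\end{equation}
then some class contains a pair of distinct words that no word of $\Ac$ blocks.
\end{Proposition}

\begin{IEEEproof}
Suppose that every pair within a class is blocked by a word of $\Ac$. Let $N(r)$ be the largest number of words of $\Ac$ in a Hamming ball of radius $r$, with any center. We claim that, for $r\ge\epsilon n$,
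\begin{equation}\label{eq:rec}
N(r)\le3JK\,N(r-\epsilon n)^2 .
\end{equation}
Equivalently, $3JK\,N(r)$ is at most squared when $r$ grows by $\epsilon n$. Since $N(0)=1$ and $N(n)=|\Ac|$, applying this $1/\epsilon=2J^2$ times contradicts \eqref{eq:large}.

To prove \eqref{eq:rec}, write $N'\triangleq N(r-\epsilon n)\ge1$. Take a ball of radius $r$, and translate its center to the all-zero word. Let $\Ac_0$ be the part of one class that lies in this ball. Call two words of $\Ac_0$ \emph{close} if their distance is at most $2r-4\epsilon n$.

We first show, by the overlap count used for the Johnson bound, that any $J$ words of $\Ac_0$ include a close pair. Otherwise, their supports have pairwise intersections smaller than $2\epsilon n$. All but at most one of the words have weight at least $\sigma n/2$. The union of their supports then has size at least
\[
(J-1)\frac{\sigma n}2-\binom J2\,2\epsilon n\ge2n-\frac n2>n,
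\]
which is impossible.

Call $\cb\in\Ac_0$ \emph{exceptional} if some $\ub\in\Ac$ satisfies both $|\ub|\le r-\epsilon n$ and $d(\cb,\ub)\le r-\epsilon n$. There are at most $N'$ such words $\ub$, and each accounts for at most $N'$ words $\cb$. So at most $N'^2$ words are exceptional.

Form the graph of close pairs on the remaining words of $\Ac_0$. For each edge, choose a blocking word $\ub\in\Ac$. By \eqref{eq:between}, one endpoint $\cb$ satisfies $d(\cb,\ub)\le r-\epsilon n$. Direct the edge from $\cb$ to the other endpoint $\cb'$, and let
\[
\Bc\triangleq\{k:u_k=1,\ c_k=0\}.
\]
Since $\cb$ is not exceptional,
\[
r-\epsilon n<|\ub|=|\cb|-d(\cb,\ub)+2|\Bc|\le r-7\epsilon n+2|\Bc|,
\]
so $|\Bc|>3\epsilon n$. Each zero of $\cb'$ in $\Bc$ belongs to $\Sc(\cb,\cb';\ub)$, so there are at most $\epsilon n$ such zeros. The distance from $\cb'$ to the word with support $\Bc$ is therefore at most
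\[
|\cb'|-|\Bc|+2\epsilon n\le r-\epsilon n .
\]
Thus, given $\cb$, there are at most $N'$ choices of $\ub$, and given $(\cb,\ub)$, there are at most $N'$ choices of $\cb'$. Every out-degree is at most $N'^2$.

It follows that every non-empty subgraph has a vertex of degree at most $2N'^2$. The graph can therefore be properly colored with $2N'^2+1$ colors. Each color contains at most $J-1$ words, and so
\[
|\Ac_0|\le N'^2+(J-1)(2N'^2+1)\le3JN'^2 .
\]
Summing over the classes proves \eqref{eq:rec}.
\end{IEEEproof}

For fixed $y^n$, the likelihood $W^n(y^n|\cb)$ is determined by the numbers $|\{k:y_k=y,\ c_k=1\}|$, $y\in\Yc$. It thus takes at most $(n+1)^{|\Yc|}$ values. We will apply Proposition~\ref{prop:pair} to classes of equal likelihood, with the size threshold
\begin{equation}\label{eq:N}
N_n\triangleq\big(3J(n+1)^{|\Yc|}\big)^{4^{J^2}}.
\end{equation}

\subsection{Selection of a Tilt that Produces Long Lists}\label{sec:C}

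Put
\begin{equation}\label{eq:tau}
G_n\triangleq\big\lceil n\ln(1/v)\big\rceil^{2|\Yc|},\qquad
\omega_n\triangleq\frac1{200(n+1)G_n},\qquad
\tau_n\triangleq\frac{v^2\omega_n}{529N_n}.
\end{equation}
The quantities $N_n$, $1/\omega_n$ and $1/\tau_n$ all grow polynomially in $n$.

\begin{Definition}
The \emph{list} at the output $y^n$ is
\begin{equation}\label{eq:L}
\Lc_\rho(y^n)\triangleq\{\cb\in\code_n:\pi_\rho(\cb|y^n)\ge\tau_n\}.
\end{equation}
\end{Definition}

\begin{Proposition}\label{prop:list}
For large $n$, there is a $\rho\in(0,\bar\rho]$ such that
\begin{equation}
P_\rho\big\{y^n:|\Lc_\rho(y^n)|>N_n\big\}\ge3\omega_n .
\end{equation}
\end{Proposition}

\begin{IEEEproof}
Different codewords may become unreliable at different tilts, so we first choose a tilt for each codeword. Let $\zeta\triangleq23\tau_n$, and consider the continuous function
\[
\phi_\cb(\rho)\triangleq\sum_{y^n}V_\rho^n(y^n|\cb)\,\frac\zeta{\zeta+\pi_\rho(\cb|y^n)}.
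\]
At each output, the codewords of posterior at most $\frac12$ have total posterior at most $2(1-\max_\cb\pi_0(\cb|y^n))$. The average of $\phi_\cb(0)$ over the code is therefore at most $2a_n+2\zeta$, which is less than $\frac14$ for large $n$. So $\phi_\cb(0)<\frac12$ for at least half of the codewords. By \eqref{eq:flat}, all codewords have $\phi_\cb(\bar\rho)>\frac12$ for large $n$. Hence at least $M/2$ codewords $\cb$ have a tilt $\rho_\cb\in(0,\bar\rho)$ with $\phi_\cb(\rho_\cb)=\frac12$.

Fix such a codeword, and write $g(y^n)\triangleq\pi_{\rho_\cb}(\cb|y^n)$. Draw $Y^n$ and $\tilde Y^n$ independently from $V_{\rho_\cb}^n(\cdot|\cb)$. A $[0,1]$-valued random variable with mean $\frac12$ is at least $\frac14$ with probability at least $\frac13$, and is at most $\frac34$ with probability at least $\frac13$. Consequently,
\[
\Pr\big[g(Y^n)\le3\zeta,\ g(\tilde Y^n)\ge\zeta/3\big]\ge\tfrac19 .
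\]
Replace the symbols of $Y^n$ by those of $\tilde Y^n$, one at a time. This produces $n+1$ words, each distributed as $Y^n$. On the event above, the first of these words with $g\ge\zeta/3$ has $g\le3\zeta/v^2$, by \eqref{eq:lip}. The union bound now gives
\begin{equation}\label{eq:window}
\Pr\big[\zeta/3\le g(Y^n)\le3\zeta/v^2\big]\ge\frac1{9(n+1)}.
\end{equation}

The vectors $(\ln V_{\rho_\cb}(y|x))_{x,y}$ lie in $[\ln v,0]^{2|\Yc|}$, which is covered by $G_n$ cubes of side $1/n$. One cube contains the vectors of at least $M/(2G_n)$ codewords. Let $\rho$ be the tilt of one of them. For each of these codewords, replacing $\rho_\cb$ by $\rho$ changes every $n$-letter transition probability by a factor of at most $e$, and every posterior by a factor of at most $e^2$. Let $X^n$ be uniform on the code and sent over $V_\rho$, with output $Y^n$. Since $3e^2<23$ and $18e<50$, we obtain from \eqref{eq:window} that
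\[
\Pr\big[\tau_n\le\pi_\rho(X^n|Y^n)\le529\tau_n/v^2\big]\ge\frac1{18e(n+1)G_n}\ge4\omega_n .
\]
The outputs with $|\Lc_\rho(y^n)|\le N_n$ contribute at most $529N_n\tau_n/v^2=\omega_n$ to this probability. The proposition follows.
\end{IEEEproof}

We fix this $\rho$ for the rest of the proof, and drop it from $P_\rho$, $\pi_\rho$ and $\Lc_\rho$.

\subsection{Removal of Irregular Outputs}\label{sec:D}

\begin{Definition}\label{def:reg}
An output $y^n$ is \emph{regular} if the following two conditions hold, where $\gamma\triangleq\epsilon v^7/(8e|\Yc|)$.
\begin{enumerate}
\item[$i)$] Distinct words of $\Lc(y^n)$ are at distance at least $\sigma n$.
\item[$ii)$] Whenever $\cb,\cb',\ub\in\Lc(y^n)$ and $|\Sc(\cb,\cb';\ub)|>\epsilon n$, more than $\gamma n$ positions $k\in\Sc(\cb,\cb';\ub)$ satisfy $y_k=z(c_k)$.
\end{enumerate}
\end{Definition}

At the positions in $ii)$, the output can be changed so as to favor both $\cb$ and $\cb'$ over $\ub$.

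\begin{Proposition}\label{prop:reg}
For large $n$, the outputs that are not regular have $P$-probability at most $2\omega_n$.
\end{Proposition}

\begin{IEEEproof}
Call a codeword $\cb$ \emph{crowded} if another codeword lies at distance less than $\sigma n$ from it. Suppose that such a $\cb$ is sent over $W$. With probability at least $v^{\sigma n}\ge e^{-n\kappa/2}$, the output equals $z(c_k)$ at every position $k$ where the two words differ. The other word is then strictly more likely. Since $a_n\le e^{-n\kappa}$, the fraction of crowded codewords is at most $e^{-n\kappa/2}$.

If condition $i)$ fails, the crowded codewords have total posterior at least $\tau_n$. The $P$-mean of this total posterior equals the fraction of crowded codewords. By Markov's inequality, condition $i)$ fails with probability at most $e^{-n\kappa/2}/\tau_n$.

Now let $\Bc$ be the set of outputs for which condition $ii)$ fails, and put $s\triangleq\lfloor\gamma n\rfloor$. For each $y^n\in\Bc$, fix a violating triple $(\cb,\cb',\ub)$. The set $\Sc(\cb,\cb';\ub)$ has at most $s$ positions with $y_k=z(c_k)$, and at least $\epsilon n/2$ other positions. Choose $s$ of the latter, and change each chosen symbol to $z(c_k)$. This produces at least
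\[
\binom{\lceil\epsilon n/2\rceil}s\ge\Big(\frac\epsilon{2\gamma}\Big)^s
\]
distinct outputs $w^n$, each with $P(w^n)\ge v^sP(y^n)$.

We next bound the number of $y^n\in\Bc$ that can produce a given $w^n$. By \eqref{eq:lip}, each word of the triple has posterior at least $\tau_nv^{2s}$ at $w^n$. There are thus at most $(\tau_nv^{2s})^{-3}$ possible triples. Given the triple, the changed positions form a subset of $\{k\in\Sc(\cb,\cb';\ub):w_k=z(c_k)\}$, which has at most $2s$ elements. The original symbols at the changed positions have at most $|\Yc|^s$ possible values. Hence
\[
\Big(\frac{\epsilon v}{2\gamma}\Big)^sP(\Bc)\le(\tau_nv^{2s})^{-3}\,4^s|\Yc|^s .
\]
With our choice of $\gamma$, this reads $P(\Bc)\le\tau_n^{-3}e^{-s}$.

Both failure probabilities decay exponentially, so each is at most $\omega_n$ for large $n$.
\end{IEEEproof}

\subsection{Conversion of Long Lists into Decoder Ties}\label{sec:E}

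Let $\Gc$ be the set of regular outputs with $|\Lc(y^n)|>N_n$. By Propositions~\ref{prop:list} and~\ref{prop:reg}, $P(\Gc)\ge\omega_n$. Put
\begin{equation}\label{eq:t}
\mu\triangleq1-e^{-\Delta/(1+\bar\rho)},\qquad t\triangleq\Big\lceil\frac{\ln(2/\tau_n)}{\mu\gamma}\Big\rceil=O(\log n).
\end{equation}

\begin{Proposition}\label{prop:tie}
Let $\Tc$ be the set of outputs that induce a decoder tie and whose largest posterior is at least $\tau_n$. For large $n$,
\begin{equation}\label{eq:PT}
P(\Tc)\ge\frac{\omega_n}2\Big(\frac v{|\Yc|}\Big)^t .
\end{equation}
\end{Proposition}

\begin{IEEEproof}
Fix $y^n\in\Gc$. By Proposition~\ref{prop:pair}, there are distinct words $\cb,\cb'\in\Lc(y^n)$ of equal likelihood that no word of $\Lc(y^n)$ blocks. Let
\[
\Uc\triangleq\{k:c_k=c'_k,\ y_k=z(c_k)\}.
\]
Choose $\Dc$ uniformly among the $t$-element subsets of $[n]$. Form $w^n$ from $y^n$ by replacing $y_k$ with $z(1-c_k)$ for each $k\in\Dc\cap\Uc$.

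The words $\cb$ and $\cb'$ agree at every changed position, so they are still equally likely at $w^n$. Consider the likelihood ratio of any other codeword $\ub$ to $\cb$ under $V_\rho$. A change at position $k$ leaves this ratio unaltered if $u_k=c_k$, and multiplies it by $e^{-\Delta/(1+\rho)}\le1-\mu$ otherwise. Thus
\begin{equation}\label{eq:push}
\frac{\pi(\ub|w^n)}{\pi(\cb|w^n)}\le\frac{\pi(\ub|y^n)}{\pi(\cb|y^n)}\,(1-\mu)^{|\Dc\cap\,\Uc\cap\Sc(\cb,\cb';\ub)|}.
\end{equation}
No ratio increases, so $\pi(\cb|w^n)\ge\pi(\cb|y^n)\ge\tau_n$. Moreover, every codeword outside $\Lc(y^n)$ is strictly less likely than $\cb$ at $y^n$, and remains so at $w^n$.

Now let $\ub\in\Lc(y^n)\setminus\{\cb,\cb'\}$. Since $\ub$ does not block the pair and $y^n$ is regular, $|\Uc\cap\Sc(\cb,\cb';\ub)|>\gamma n$. By Maclaurin's inequality, the average product of $t$ out of $n$ non-negative numbers is at most the $t$th power of their mean. The last factor in \eqref{eq:push} therefore has expectation at most $(1-\mu\gamma)^t$, and
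\[
\mathbb E\Bigg[\sum_{\ub\in\Lc(y^n)\setminus\{\cb,\cb'\}}\frac{\pi(\ub|w^n)}{\pi(\cb|w^n)}\Bigg]\le\frac{(1-\mu\gamma)^t}{\tau_n}\le\frac12 .
\]
For at least half of the sets $\Dc$, the sum is less than $1$. In that case $\cb$ and $\cb'$ are exactly the MAP codewords at $w^n$, so $w^n\in\Tc$.

Finally, sum $P(y^n)$ over all pairs $(y^n,\Dc)$ with $y^n\in\Gc$ and $w^n\in\Tc$. A given pair $(w^n,\Dc)$ arises from at most $|\Yc|^t$ outputs $y^n$, each with $P(y^n)\le v^{-t}P(w^n)$. Hence
\[
\frac12\binom ntP(\Gc)\le\binom nt|\Yc|^tv^{-t}P(\Tc),
\]
which proves \eqref{eq:PT}.
\end{IEEEproof}

By \eqref{eq:tau}, \eqref{eq:t} and \eqref{eq:PT}, there is a constant $A'>0$ such that $\tau_nP(\Tc)\ge n^{-A'}$ for large $n$. Proposition~\ref{prop:change} then gives
\[
\delta_n\ge n^{-A'(1+\bar\rho)}e^{-n[E_0(\rho)-\rho R]}\ge n^{-A'(1+\bar\rho)}e^{-nE_{\rm sp}(R)}.
\]
This proves Theorem~\ref{thm:main} with $A=A'(1+\bar\rho)$.\hfill$\blacksquare$

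\section{Conclusion}\label{sec:con}

For equiprobable codewords on a positive binary-input channel, we showed that the tie probability of every exponentially reliable code of positive rate obeys the sphere-packing bound, up to a polynomial factor. The generalized Poor--Verd\'u bound is therefore never exact for such codes at large blocklengths. On the BSC, with equiprobable codewords and a fixed error probability, excluding ties limits the number of information bits to order $n/\log n$. By contrast, a third input letter or a two-valued prior can allow exponentially reliable communication at a positive rate without ties.

Several questions remain. Our constant $A$ is very large, and the correct polynomial order in Corollary~\ref{cor} is not determined here. We also do not determine the best exponent of $\delta_n$ below the critical rate. For positive binary-input channels other than the BSC, we have not shown that a merely vanishing error probability forces ties at positive rates. Finally, it would be interesting to know whether Theorem~\ref{thm:main} holds for larger input alphabets when the optimal input distribution in \eqref{eq:E0} uses every letter for every $\rho$.

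\appendices

\section{Proof of Theorem~\ref{thm:bsc}}\label{app:bsc}

Assume that $\delta_n=0$. Then each $y^n$ has a unique nearest codeword $e(y^n)$, at a distance that we denote by $f(y^n)$. For $S\subseteq[n]$, let $\cb\oplus S$ be the word obtained by flipping $\cb$ on $S$. We write $S+k$ and $S-k$ for adding and removing an element. If $d(y^n,w^n)=1$ and $e(y^n)\ne e(w^n)$, then $f(y^n)<d(y^n,e(w^n))\le f(w^n)+1$. By symmetry,
\begin{equation}\label{eq:level}
d(y^n,w^n)=1,\quad e(y^n)\neq e(w^n)\quad\Longrightarrow\quad f(y^n)=f(w^n).
\end{equation}

Fix a codeword $\cb$. Call $I\subseteq[n]$ \emph{independent} if $e(\cb\oplus I)=\cb$, that is, if the error pattern $I$ is corrected. By the triangle inequality, subsets of independent sets are independent. A \emph{circuit} is a minimal set that is not independent. We use the basic facts on matroids from \cite[Chs.~1--4]{Oxley}.

\begin{Proposition}\label{prop:matroid}
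Let $Z$ be a circuit of size $r+1$, and write $e(\cb\oplus Z)=\cb\oplus B$.
\begin{enumerate}
\item[$i)$] We have $Z\subseteq B$ and $|B|=2r+1$. Every $r$-subset of $B$ is independent, and every $(r+1)$-subset $Z'$ of $B$ satisfies $e(\cb\oplus Z')=\cb\oplus B$.
\item[$ii)$] The independent sets form a matroid on $[n]$.
\end{enumerate}
\end{Proposition}

\begin{IEEEproof}
For $k\in Z$, the word $\cb\oplus(Z-k)$ is decoded to $\cb$, at distance $r$. It is thus at distance more than $r$ from $\cb\oplus B$. By \eqref{eq:level}, $\cb\oplus Z$ is at distance exactly $r$ from $\cb\oplus B$. Hence $k\in B$, and so $Z\subseteq B$ and $|B|=2r+1$.

Let $I\subset Z'\subseteq B$, with $|I|=r$ and $|Z'|=r+1$. The word $\cb\oplus Z'$ is at distance $r+1$ from $\cb$ and at distance $r$ from $\cb\oplus B$, so it is not decoded to $\cb$. If $I$ is independent, then \eqref{eq:level} gives $f(\cb\oplus Z')=r$, and therefore $e(\cb\oplus Z')=\cb\oplus B$. The converse implication follows by exchanging the two codewords. The inclusion graph between the $r$-subsets and the $(r+1)$-subsets of $B$ is connected, which proves $i)$.

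Suppose next that $I$ is any independent set and that $Z\subseteq I+k$. By $i)$, $I\cap B=Z-k$. So $\cb\oplus(I+k)$ is at distance $|I|$ from $\cb\oplus B$, and \eqref{eq:level} gives $e(\cb\oplus(I+k))=\cb\oplus B$. Thus $I$ and $k$ determine $B$, and hence also $Z=(I+k)\cap B$. Adding one element to an independent set therefore creates at most one circuit. In particular, if distinct circuits $Z$ and $Z'$ share $k$, then $(Z\cup Z')-k$ is not independent. This is the circuit elimination axiom.
\end{IEEEproof}

We call $B$ the \emph{block} of $Z$. It has rank $r$. By part $i)$, distinct blocks of ranks $r$ and $r'$ share at most $\min\{r,r'\}$ elements, so their intersection is independent. The final count in the next proof adapts Tits's inequality for Steiner systems \cite{Tits64}.

\begin{Proposition}\label{prop:comp}
Let $E$ be a connected component of the matroid, with $|E|\ge2$ and rank $r$. Then either $E$ is a block, or $|E|\ge4$ and $|E|>r^2/2$.
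\end{Proposition}

\begin{IEEEproof}
\emph{Step 1.} Let $B$ be a block of rank $j\ge1$. Let $K$ be an independent set, disjoint from $B$, that becomes a circuit when $B$ is contracted. We claim that $K\cup I$ is a circuit for some $j$-subset $I$ of $B$.

The set $B\cup K$ has rank $j+|K|-1$. Extend $K$ to a basis $K\cup S$ of it, so that $|S|=j-1$. For each of the $j+2$ elements $x\in B\setminus S$, the unique circuit in $(K\cup S)+x$ contains $x$. It also contains $K$, because proper subsets of $K$ stay independent after the contraction. If each of these circuits omitted an element of $S$, then two of them, say those of $x$ and $x'$, would omit the same element $s$. The set $K\cup(S-s)$ would then span the basis $S-s+x+x'$ of $B$, and hence all of $B\cup K$. This is impossible, since it has only $j+|K|-2$ elements. The claim follows.

\emph{Step 2.} A block is connected, so it lies in one component. Take a block $B\subseteq E$ of largest rank $j$, and let $F$ be its closure in $E$. Suppose that $F\ne E$. By connectivity, a basis of $E\setminus F$ becomes dependent when $B$ is contracted. It thus contains a set $K$ as in Step~1, and $|K|\ge2$ because $K$ avoids $F$. Step~1 gives a circuit of size at least $j+2$, contradicting the choice of $B$. Hence $B$ spans $E$ and $j=r$.

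\emph{Step 3.} Suppose that $E\neq B$, so $|E|\ge4$. Apply Step~1 to a single element of $E\setminus B$. This gives a second block $B'$ of rank $r$ such that $I\triangleq B\cap B'$ has $r$ elements.

Fix $x\in B\setminus I$. For $x'\in B'\setminus I$, consider $T\triangleq I+x+x'$. This set has $r+2$ elements and rank $r$, and it is the union of the circuits $I+x$ and $I+x'$. The dual of the restriction to $T$ therefore has rank $2$ and no loops. Let $K_1,\ldots,K_m$ be its parallel classes, which include $\{x\}$ and $\{x'\}$. The circuits in $T$ are the sets $Z_i\triangleq T\setminus K_i$. Distinct elements $k,k'$ lie in the same class exactly when $T-k-k'$ is dependent.

For fixed distinct $k,k'\in I$, this happens for at most one $x'$. Indeed, two such choices would place an independent $r$-subset of $B'$ in the closure of the independent set $I-k-k'+x$, which has rank $r-1$. There are $r+1$ choices of $x'$. We can therefore choose one for which fewer than $r$ ordered pairs of distinct elements of $I$ share a class. The classes within $I$ then satisfy $\sum|K_i|=r$ and $\sum|K_i|^2<2r$. By the Cauchy--Schwarz inequality, $m>r/2$.

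Let $B_i$ be the block of $Z_i$, with rank $r_i=r+1-|K_i|$. We have $B_i\cap T=Z_i$. Otherwise $B_i$ would contain two circuits of $T$, and hence all of $T$, which would force both $B_i=B$ and $B_i=B'$. For $i\neq l$, the set $B_i\cap B_l$ is independent and $B_i\cup B_l$ has rank $r$. Submodularity of the rank gives
\[
|B_i\cap B_l|\le r_i+r_l-r=|Z_i\cap Z_l|.
\]
The sets $B_i\setminus T$, of sizes $r_i$, are thus pairwise disjoint. Consequently,
\[
|E|\ge r+2+\sum_{i=1}^mr_i=m(r+1)>\frac{r^2}2 .
\]
\end{IEEEproof}

We now complete the proof of Theorem~\ref{thm:bsc}. Call a component of the second kind in Proposition~\ref{prop:comp} \emph{dense}. A one-element component is either a block of size $1$ or an element that lies in no circuit. Elements of the latter kind never affect correct decoding. An error pattern is corrected exactly when its part in each component is independent.

On a block component of odd size $\ell$, the error pattern fails to be independent with probability
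\[
\varepsilon_\ell\triangleq\Pr[{\rm Bin}(\ell,p)>\ell/2]=e^{-\beta\ell+o(\ell)},\qquad\varepsilon_\ell\le e^{-\beta\ell}.
\]
On a dense component of size $\ell$, it is independent with probability at most $\Pr[{\rm Bin}(\ell,p)\le\sqrt{2\ell}\,]$. This probability is less than $1$ for each $\ell\ge4$ and decays exponentially in $\ell$. It is therefore at most $e^{-\nu\ell}$ for all $\ell\ge4$, with some $\nu=\nu(p)>0$. For an integer $L\ge1$, let $\theta_L$ be the smallest of $\nu$ and the numbers $\varepsilon_\ell$ with $\ell\le L$ odd. Then $0<\theta_L\le p$ and $\theta_L=e^{-\beta L+o(L)}$.

Let $2^{-k(\cb)}$ be the fraction of outputs decoded to $\cb$. A block component contributes $1$ to $k(\cb)$, and a dense component contributes at most its size. At most $n/L$ block components are larger than $L$. The probability of decoding $\cb$ correctly is thus at most $\exp\{-\theta_L(k(\cb)-n/L)\}$. Since $\sum_\cb2^{-k(\cb)}=1$ and $\theta_L/\ln2<1$, Jensen's inequality gives
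\begin{equation}\label{eq:sc}
1-a_n\le e^{\theta_Ln/L}\,\frac1M\sum_{\cb\in\code_n}\big(2^{-k(\cb)}\big)^{\theta_L/\ln2}
\le\exp\Big\{-\theta_L\Big(\log_2M-\frac nL\Big)\Big\}.
\end{equation}
Taking $L\ge2/R$ proves part $i)$.

If $a_n\le\lambda$, then \eqref{eq:sc} gives $\log_2M\le n/L+\theta_L^{-1}\ln\frac1{1-\lambda}$. For fixed $\xi\in(0,1)$, take $L=\lfloor(1-\xi)(\ln n)/\beta\rfloor$. The second term is then $n^{1-\xi+o(1)}$. Since $\xi$ is arbitrary, the upper bound in \eqref{eq:size} follows.

For the lower bound, let $L$ be the smallest odd integer that is at least $(\ln n)/\beta$. Repeat each of $\lfloor n/L\rfloor$ bits $L$ times, and set the remaining positions to zero. This code has no ties, and $a_n\le(n/L)e^{-\beta L}\le1/L\to0$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:avoid}}\label{app:avoid}

Both constructions add codewords that make the MAP rule act as a bounded-distance decoder for a code of large minimum distance. Since $(r_p-p)\ln q=\ln2-h(p)>0$, we can choose
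\[
p<r^-<r_p<r^+<\tfrac14\qquad\text{with}\qquad R<\ln2-h(2r^+).
\]
For large $n$, the Gilbert--Varshamov bound \cite{Gilbert52} gives a set $\Ac_n\subseteq\{0,1\}^n$ of $\lceil e^{nR}\rceil$ words with minimum distance greater than $2r^+n$. Every output is within distance $r^+n$ of at most one word of $\Ac_n$.

\emph{Part $i)$.} Use the code $\Ac_n\cup\{*^n\}$. For $\cb\in\Ac_n$, \eqref{eq:rp} gives
\begin{equation}\label{eq:guard}
\frac{W_p^n(y^n|\cb)}{W_p^n(y^n|*^n)}=q^{\,r_pn-d(\cb,y^n)}.
\end{equation}
Let $W'$ be a channel sufficiently close to $W_p$, possibly $W_p$ itself. By \eqref{eq:guard} and continuity, the following holds under $W'$ for all $n$. The word $\cb$ is strictly more likely than $*^n$ if $d(\cb,y^n)\le r^-n$, and strictly less likely if $d(\cb,y^n)>r^+n$.

Two words of $\Ac_n$ can therefore never share the largest likelihood. Also, a word of $\Ac_n$ is decoded correctly whenever at most $r^-n$ crossovers occur, an event that fails with exponentially small probability. When $*^n$ is sent, an error requires the output to lie within distance $r^+n$ of $\Ac_n$. Under $W_p$, this has probability at most $\lceil e^{nR}\rceil e^{-n(\ln2-h(r^+))}$. This probability is exponentially small, and remains so for $W'$ sufficiently close to $W_p$.

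It remains to exclude a tie between some $\cb\in\Ac_n$ and $*^n$. Such a tie is a non-trivial polynomial equation in the three free parameters of $W'$. There are only countably many such equations, so almost every $W'$ satisfies none of them. For $W_p$ itself, \eqref{eq:guard} excludes the tie unless $r_pn$ is an integer. In that case $r_p(n-1)$ is not an integer, and we carry out the construction at length $n-1$, still with $\lceil e^{nR}\rceil$ binary words. Appending a zero to every codeword then changes no likelihood ratio.

\emph{Part $ii)$.} Put $t\triangleq\lfloor r_pn\rfloor+\frac12$, so that $r^-n<t<r^+n$ for large $n$. Let the prior be proportional to $1$ on $\Ac_n$ and to $q^{-t}$ on $\{0,1\}^n\setminus\Ac_n$. Up to a common factor, the posterior of $\cb\in\Ac_n$ is $q^{-d(\cb,y^n)}$, and that of any other word $\ub$ is $q^{-t-d(\ub,y^n)}$.

If some $\cb\in\Ac_n$ has $d(\cb,y^n)<t$, it is the unique MAP codeword. Otherwise, since $t$ is not an integer, the unique MAP codeword is $y^n$ itself. Thus $\delta_n=0$. The prior probability of the complement of $\Ac_n$ is at most
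\[
2^nq^{-t}e^{-nR}\le\sqrt q\,(1-p)^{-n}e^{-nR},
\]
which is exponentially small because $R>-\ln(1-p)$. Each word of $\Ac_n$ is decoded correctly unless more than $r^-n$ crossovers occur. Hence $a_n=e^{-\Omega(n)}$.\hfill$\blacksquare$

\end{document}
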